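# A Square-Root Law for Class Cover with Many Witness Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class cover separates blue points from red points by their distance to one witness set. We ask how much smaller the witness sets can be made if $j$ of them are used and the $j$ distances are combined linearly. In fixed dimension the worst-case size is $\Theta(n/j)$, as one would expect. In general it is not. Size $O(n/\sqrt j)$ suffices in every $n$-point metric space, and size $n^{1-\delta}/\sqrt j$ can be necessary, even for Euclidean data and even when $j$ is within a polylogarithmic factor of $n$. At $j=n-1$ the worst-case size has collapsed to $(1+o(1))\log_2 n$, and the optimum can be computed exactly in polynomial time. For each fixed $j\ge2$ it is NP-hard to approximate within $n^{1-\delta}$.

## 1 Introduction

Distances to subsets of the data are a standard source of coordinates in a metric space. The embeddings of Bourgain [1] and of Linial, London and Rabinovich [7] use them to preserve all distances approximately. Cowen and Priebe [4] use them to keep classes apart. Their *approximate distance classification* (ADC) map with nonempty *witness sets* $W_1,\dots,W_j$ sends $x$ to $(d(x,W_1),\dots,d(x,W_j))$, where $d(x,W)=\min_{w\in W}d(x,w)$.

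The class cover problem of Cannon and Cowen [2] is the case $j=1$: find a smallest set of blue points that is closer to every blue point than to any red point. They give a $(\ln n+1)$-approximation and logarithmic hardness. In closing, they suggest extending the notion to $j$ dimensions by asking for a separating hyperplane, but they do not study the extension. Our question is how much the extra dimensions buy.

Let $X=B\cup R$ be an $n$-point metric space, partitioned into nonempty sets of blue and red points. We write $\kappa_j(B,R)$ for the value of the following problem.

$$\text{Minimize } k$$
$$\text{subject to: } f=b+\sum_{\ell=1}^j a_\ell\, d(\cdot,W_\ell)\ \text{ is positive on } B \text{ and negative on } R,$$
$$\text{where } W_\ell\subseteq X,\quad 1\le |W_\ell|\le k,\quad a_\ell,b\in\mathbb R .$$

Thus $\kappa_1$ is the class cover number of whichever color is cheaper to cover. Let $K(n,j)$ be the maximum of $\kappa_j$ over $n$-point instances.

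If all distances are equal, all points outside the witness sets have the same image, so the witness sets must together contain a whole class. Hence $K(n,1)=\lfloor n/2\rfloor$ and $K(n,j)\ge\lfloor n/2\rfloor/j$. It is natural to guess that $j$ sets can always share the work about this evenly.

**Our results.** The guess is correct in normed spaces of fixed dimension and wrong in general. Our main result is that for every $\delta>0$ there is a $C$ such that, for large $n$,

$$\frac{n^{1-\delta}}{\sqrt j}\ \le\ K(n,j)\ \le\ O\!\left(\frac n{\sqrt j}\right)\qquad\text{for all } 1\le j\le \frac{n}{(\log n)^{C}} .$$

The lower bound is attained by Euclidean instances. So a nearly linear number of witness sets may still need about $\sqrt n$ points apiece. A polylogarithmic factor further on, the size drops exponentially:

$$\lfloor\log_2 n\rfloor\ \le\ K(n,j)\ \le\ \log_2 n+\tfrac12\log_2\log_2 n+O(1)\qquad\text{for all } j\ge n-1 .$$

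The computational difficulty is not monotone in $j$. The logarithmic approximation for $j=1$ gives way to $n^{1-\delta}$-hardness for every fixed $j\ge2$, while for $j\ge n-1$ the problem is in P.

We know of no earlier study of this trade-off. The closest work concerns the number of sets being unrestricted. Schoenberg [16] proved that the distance matrix of distinct Euclidean points is nonsingular, so $\kappa_{n-1}=1$ for Euclidean data, including the data in our lower bound. Von Luxburg and Bousquet [10] express Lipschitz classifiers through distances to sets of training points. Liu and Pagès [8] use the function $d(\cdot,W)-d(\cdot,W\cup\{x\})$, which lives on one Voronoi cell, to recover a measure on $\mathbb R^r$ from its quantization errors. If $W$ is the out-neighborhood of $x$ in a navigable graph, this function is supported on $x$ alone. The graphs of Diwan et al. [5] therefore yield $2n$ witness sets of average size $O(\sqrt{n\log n})$ in any metric space. They also show that navigable graphs cannot be much sparser, so our logarithmic bound needs a different method.

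Section 2 proves hardness. Sections 3 and 4 prove the two sides of the square-root law, and Section 5 treats $j\ge n-1$. We end with applications and open problems.

## 2 Hardness results

Fix $j\ge2$, and put $h=\lfloor j/2\rfloor$ and $q=\binom jh\ge2$. It is NP-complete to decide whether a hypergraph $(V,E)$ has a $q$-coloring with no monochromatic edge (see [9] for $q=2$; for $q\ge3$ this contains graph coloring). We use the encoding of colorings from Pitt and Valiant [14].

Create a red point $z_v$ for each $v\in V$ and one more red point $z_0$. Create $N$ blue points of *type* $\{v\}$ for each $v\in V$, and $N$ red points of type $e$ for each $e\in E$. A point of type $S$ is at distance 1 from $z_v$ when $v\in S$. All other distances are 2.

**Proposition 2.1** *If the hypergraph is $q$-colorable then $\kappa_j\le |V|+1$. Otherwise $\kappa_j\ge N/j$.*

**Proof:** Given a coloring $c$, regard the colors as the $h$-subsets of $[j]$. Put $W_\ell=\{z_0\}\cup\{z_v:\ell\notin c(v)\}$. At a point of type $S$, the sum $\sum_\ell d(\cdot,W_\ell)$ equals $j+|\bigcap_{v\in S}c(v)|$. At the points $z_v$ and $z_0$ it is at most $2h$. So it equals $j+h$ on $B$ and is smaller on $R$.

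Conversely, suppose sets of size less than $N/j$ separate the classes, and put $c(v)=\{\ell:z_v\notin W_\ell\}$. Each type $S$ has a point outside all the witness sets, and the image of that point is determined by $\bigcap_{v\in S}c(v)$. By the theorems of Sperner and Dilworth, the subsets of $[j]$ can be partitioned into $q$ chains. Color $v$ by the chain containing $c(v)$. A monochromatic edge $e$ would have $\bigcap_{v\in e}c(v)=c(v')$ for some $v'\in e$, giving a red point and a blue point with the same image. □

Taking $N$ to be a large constant power of $|V|+|E|$ gives the following.

**Corollary 2.2** *For every fixed $j\ge2$ and $\delta>0$, approximating $\kappa_j$ within a factor $n^{1-\delta}$ is NP-hard.* □

## 3 An $O(n/\sqrt j)$ algorithm

For disjoint sets $W$ and $A$, the function

$$\Delta_{W,A}=d(\cdot,W)-d(\cdot,W\cup A)$$

is nonnegative everywhere and positive on $A$. The next algorithm removes blue points in batches $A$, choosing $W$ so that $\Delta_{W,A}$ vanishes on $R$.

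**Algorithm Peel**

Input: An instance with $|B|\le|R|$ (exchange the colors if necessary), and an integer $2\le j\le n$.

Output: A list of witness sets.

1. Set $s=\lceil n/\sqrt{j-1}\,\rceil$, $r=\lceil s^2/n\rceil$ and $Y=B$.
2. While $|Y|>s$:
   - Choose any $S\subseteq Y$ of size $s$, and assign each red point to a nearest point of $S$.
   - Let $A$ consist of the $r$ points of $S$ that receive the fewest red points.
   - Let $W$ consist of $S\setminus A$ and the red points assigned to $A$.
   - Output $W$ and $W\cup A$, and remove $A$ from $Y$.
3. Output $Y$.

**Proposition 3.1** `Peel` *outputs at most $j$ sets, each of size at most $3s$, and they separate the classes.*

**Proof:** We have $\sqrt n\le s\le n$, so $r\le s$. There are at most $|B|/r\le n^2/(2s^2)\le(j-1)/2$ iterations. In each of them, at most $rn/s\le s+n/s\le2s$ red points are assigned to $A$. This gives the two bounds.

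A red point either lies in $W$ or is at least as close to $S\setminus A$ as to $A$. So each $\Delta_{W,A}$ vanishes on $R$. With $Y$ the final set, consider

$$f=M\sum\Delta_{W,A}-d(\cdot,Y)+\eta .$$

For small $\eta>0$ it is negative on $R$ and positive on $Y$. For large $M$ it is positive on $B\setminus Y$ as well. □

Together with the trivial case $j=1$, this gives:

**Theorem 3.2** *$K(n,j)=O(n/\sqrt j)$ for $1\le j\le n$, and witness sets of this size can be found in polynomial time.*

### 3.1 Special Case of Fixed Dimension

In low dimension a few red points shield a blue point from all the others, as in Yao's construction [18].

**Proposition 3.3** *For points in a normed space of fixed dimension $r\ge1$, and $1\le j\le n$, the worst-case value of $\kappa_j$ is $\Theta(n/j)$.*

**Proof:** Take a blue point $x$ as the origin. Scan the red points by increasing norm, and put $z$ into $R_x$ unless some $y$ already in $R_x$ has $\|z-y\|\le\|z\|$. Then $d(z,R_x)\le d(z,x)$ for every red $z$. If $y$ precedes $z$ in $R_x$, then

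$$\|z\|<\|z-y\|\le\|z\|-\|y\|+\|y\|\cdot\Big\|\tfrac z{\|z\|}-\tfrac y{\|y\|}\Big\| .$$

So the normalized points of $R_x$ are more than 1 apart, and comparing volumes gives $|R_x|\le3^r$.

For $j\ge2$, split $B$ evenly into at most $\lfloor j/2\rfloor$ batches $A$, and use $W=\bigcup_{x\in A}R_x$ for each. The sum of the functions $\Delta_{W,A}$, minus a small constant, separates the classes.

For the lower bound, alternate the colors along a line. A separating function needs $n-2$ breakpoints there, and each $d(\cdot,W_\ell)$ has fewer than $2k$. □

## 4 A nearly matching lower bound

Our instance consists of red-blue twins, with each pair at its own tiny scale. A function that separates one pair disturbs the values at other pairs. Since there are only $j+1$ coefficients, such disturbances can cancel numerically at only $O(j)$ pairs. Elsewhere a disturbance must either be blocked by additional witnesses, or fall on a pair that is separated at least as strongly. Section 4.1 makes this precise. Section 4.2 arranges the pairs so that blocking is expensive, and Section 4.3 finds a strongly separated pair that disturbs a weakly separated one.

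### 4.1 Twins

Let $1,\dots,N$ be *sites*. Suppose we are given a sign $\theta_x=\pm1$ for each site and a linear order on the unordered pairs of sites. Choose numbers $D(x,y)=D(y,x)\in(1,1+\eta)$ that increase along this order. Choose a number $g(x,y)\in(0,\eta)$ for each ordered pair of distinct sites. We call these numbers the *parameters*, and take them algebraically independent over $\mathbb Q$.

Site $x$ holds a blue point $(x,1)$ and a red point $(x,-1)$, at distance $2\varepsilon^x$ from each other. For $x\ne y$, let

$$d\big((x,s),(y,s')\big)=D(x,y)+s\,\theta_y\,g(x,y)\,\varepsilon^x+s'\,\theta_x\,g(y,x)\,\varepsilon^y .$$

**Proposition 4.1** *If $\eta,\varepsilon>0$ are small enough in terms of $N$, then $d$ is a Euclidean metric.*

**Proof:** By Schoenberg's criterion [15], it suffices to show that $\sum_{P,Q} c_Pc_Q\,d(P,Q)^2\le0$ whenever the real weights $c_P$ on the points sum to zero. Change variables to

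$$\alpha_x=c_{(x,1)}+c_{(x,-1)},\qquad \beta_x=\varepsilon^x\big(c_{(x,1)}-c_{(x,-1)}\big).$$

Site $x$ contributes $2\varepsilon^{2x}\alpha_x^2-2\beta_x^2$ to the form. An ordered pair $x\ne y$ contributes

$$(1+O(\eta))\,\alpha_x\alpha_y+O(\eta)\,\beta_x\alpha_y+O(\eta)\,\alpha_x\beta_y+O(\eta^2)\,\beta_x\beta_y .$$

As $\eta,\varepsilon\to0$, the form on the hyperplane $\sum\alpha_x=0$ therefore tends to $-\sum\alpha_x^2-2\sum\beta_x^2$, which is negative definite. □

Fix such an $\eta$ and the parameters. From now on we treat $\varepsilon$ as a positive infinitesimal and work in the ordered field $\mathbb R(\varepsilon)$. To justify this, note that for given witness sets, separation is a system of strict homogeneous linear inequalities in $b,a_1,\dots,a_j$. For small $\varepsilon$ its coefficients are fixed polynomials in $\varepsilon$. If it has no solution over $\mathbb R(\varepsilon)$, then Gordan's theorem, which holds over any ordered field, gives a nontrivial nonnegative combination of its rows that equals zero. This certificate stays valid for all small real $\varepsilon>0$. There are finitely many choices of witness sets, so one real $\varepsilon$ serves for all of them.

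For $\varphi\in\mathbb R(\varepsilon)$, let $\operatorname{ord}\varphi$ be its order of vanishing at $0$, with $\operatorname{ord}0=\infty$. If $|\varphi|\le|\psi|$, then $\operatorname{ord}\varphi\ge\operatorname{ord}\psi$.

Fix witness sets and a function $f=b+\sum a_\ell d(\cdot,W_\ell)$ with coefficients in $\mathbb R(\varepsilon)$. Say that $W_\ell$ *meets* $y$ if it contains a point of site $y$. In that case put

$$e_{\ell y}(\theta)=\min\{s\theta:(y,s)\in W_\ell\}\qquad(\theta=\pm1).$$

Say that $x$ *sees* $y$ in $W_\ell$ if $W_\ell$ does not meet $x$, and $y$ minimizes $D(x,y)$ among the sites that $W_\ell$ meets. Then

$$d((x,s),W_\ell)=\begin{cases}\varepsilon^x\,(1+e_{\ell x}(-s))&\text{if $W_\ell$ meets $x$,}\\ D(x,y)+s\theta_yg(x,y)\varepsilon^x+e_{\ell y}(\theta_x)g(y,x)\varepsilon^y&\text{if $x$ sees $y$ in $W_\ell$.}\end{cases}$$

Define

$$C_{xy}=\sum_{\ell:\ x\text{ sees }y\text{ in }W_\ell}a_\ell,\qquad A_{xy}=\sum_{\ell:\ x\text{ sees }y\text{ in }W_\ell}a_\ell\, e_{\ell y}(\theta_x),$$

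$$A_y(\theta)=\sum_{\ell:\ W_\ell\text{ meets }y}a_\ell\, e_{\ell y}(\theta),\qquad L_y=\tfrac12\big(A_y(-1)-A_y(1)\big).$$

Summing over $\ell$ gives $f(x,s)=\mu_x+s\sigma_x$, where

$$\mu_x=b+\varepsilon^xM_x+\sum_{y\ne x}\big(D(x,y)\,C_{xy}+g(y,x)\,\varepsilon^yA_{xy}\big),\tag{1}$$

$$\sigma_x=\varepsilon^xL_x+\varepsilon^x\sum_{y\ne x}\theta_y\,g(x,y)\,C_{xy},\tag{2}$$

and $M_x$ is a rational combination of the $a_\ell$.

Call $x$ *exceptional* if one of the coefficients $C_{xy}$ or $\varepsilon^yA_{xy}$ in (1) has smaller order than $\mu_x$. We count exceptional sites by the standard argument that bounds the transcendence degree of a residue field [19].

**Proposition 4.2** *At most $3(j+1)$ sites are exceptional.*

**Proof:** For each exceptional $x$, choose such a coefficient $\gamma_x$, and let $\pi_x$ be the parameter that it multiplies in (1). Join $x$ to $y$ if $\pi_x=D(x,y)$. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is 3-colorable.

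If the claim fails, there is an independent set $E$ of $j+2$ exceptional sites. Formula (1) for $x$ displays only the parameters $D(x,\cdot)$ and $g(\cdot,x)$. So for distinct $x,x'\in E$ it does not display $\pi_{x'}$, and in particular $\pi_x\neq\pi_{x'}$.

Let $F$ be the field generated over $\mathbb Q$ by all parameters other than the $\pi_x$ with $x\in E$. For $x\in E$, formula (1) shows that

$$\xi_x:=\pi_x-\mu_x/\gamma_x\ \in\ F(\varepsilon)(b,a_1,\dots,a_j).$$

This field has transcendence degree at most $j+1$ over $F(\varepsilon)$. Hence the $j+2$ elements $\xi_x$ satisfy a nonzero polynomial relation with coefficients in $F[\varepsilon]$. We may assume that these coefficients are not all divisible by $\varepsilon$.

Now set $\varepsilon=0$. Since $\operatorname{ord}(\mu_x/\gamma_x)>0$, each $\xi_x$ becomes $\pi_x$. We obtain a nonzero polynomial relation among the $\pi_x$ over $F$, contrary to algebraic independence. □

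Call $x$ *regular* if it is not exceptional and $f(x,1)>0>f(x,-1)$. Its *level* is $\lambda_x=\operatorname{ord}\sigma_x$. A lower level means a stronger separation.

**Proposition 4.3** *If $x$ is regular, then $\operatorname{ord}(\varepsilon^xL_x)=\lambda_x$, and $\operatorname{ord}(\varepsilon^yA_{xy})\ge\lambda_x$ for all $y\ne x$. At most $j$ regular sites have any given level.*

**Proof:** We have $\sigma_x>|\mu_x|$, so $\lambda_x$ is finite and $\operatorname{ord}\mu_x\ge\lambda_x$. As $x$ is not exceptional, every $C_{xy}$ and every $\varepsilon^yA_{xy}$ has order at least $\lambda_x$. The second term of (2) then has order greater than $\lambda_x$, so the first has order exactly $\lambda_x$.

It follows that $x=\lambda_x-\operatorname{ord}L_x$. Nonzero elements of distinct orders are linearly independent over $\mathbb R$, and every $L_x$ lies in the span of $a_1,\dots,a_j$. So $\operatorname{ord}L_x$ takes at most $j$ values on regular sites, which proves the last claim. □

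### 4.2 Ordering the pairs

For $p,v\in\{0,1\}^h$, let $|p\oplus v|=\sum_{i=0}^{h-1}2^i|p_i-v_i|$. This is the XOR metric used in Kademlia [11].

**Proposition 4.4** *Let $v\in V\subseteq\{0,1\}^h$. As a function of $p$, the indicator that $v$ is the XOR-nearest point of $V$ to $p$ is a polynomial of degree at most $|V|-1$. It equals 1 at $p=v$.*

**Proof:** The point $v$ is nearer than $v'$ exactly when $p$ agrees with $v$ in the most significant bit where $v$ and $v'$ differ. Multiply these $|V|-1$ conditions. □

Fix $0<\delta<1/4$ and put $t=\lceil2/\delta\rceil$. Let $m=2^h$ be large, let $1\le j\le m/16$, and put

$$k=\lfloor m^{1-2\delta}/\sqrt j\rfloor\ge1 .$$

Let $P$ be the set of strings in $\{0,1\}^h$ with fewer than $t$ ones. By Möbius inversion, the coefficients of a multilinear polynomial of degree less than $t$ are integer combinations of its values on $P$. So for each $v\in\{0,1\}^h$ there are integers $c_{v,p}$ such that

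$$\varphi(v)=\sum_{p\in P}c_{v,p}\,\varphi(p)\qquad\text{whenever }\deg\varphi<t.\tag{3}$$

We arrange sites in $m$ *left groups* and $m$ *right groups*, each side indexed by $\{0,1\}^h$. A group has one site for each *position* on its side:

- A right position is a triple $\beta=(p,I,\theta)$ with $p\in P$, $\emptyset\ne I\subseteq[t]$ and $\theta=\pm1$.
- A left position is a triple $\alpha=(p,\beta,\theta)$ with $p\in P$, $\beta$ a right position and $\theta=\pm1$.

The sign $\theta_x$ of a site is the last entry of its position. We also allow *spare* sites, of arbitrary sign, that lie in no group.

A *label* is either an element of $[t]$ or a left position. The number of labels is $q=(\log m)^{O(t)}$, and every group has at most $q$ sites. The label of a left site is its position. The label of a right site in position $(p,I,\theta)$ is $\min I$.

We connect the two sides by a simple bipartite graph with labeled edges. A set $G$ of groups *spoils* the ordered edge $(v,u)$ if $v\in G$, and either $u\in G$ or $u$ has more than $t$ neighbors in $G$.

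**Proposition 4.5** *If $m$ is large in terms of $\delta$, the graph can be chosen with these two properties.*

*(a) Every set of at most $k$ groups spoils at most $4tk$ ordered edges.*

*(b) Let $S$ and $U$ be sets of at least $m/4$ groups on opposite sides, and prescribe a label for each $v\in S$. Then more than $4tjk$ pairs $(v,u)\in S\times U$ are edges carrying the label prescribed for $v$.*

**Proof:** Include each edge independently with probability $m^{-\delta}/k$, and give it a uniformly random label.

For (a), enlarging $G$ only spoils more edges, so let $|G|=k$. Let $Z_0$ be the number of edges inside $G$. For $u\notin G$, let $Z_u$ be the number of neighbors of $u$ in $G$ if that number exceeds $t$, and 0 otherwise. These variables are independent. If $Z$ is their sum, then $G$ spoils at most $2Z$ ordered edges. With $\zeta=m^{\delta/2}$ we have

$$\mathbb E\,\zeta^{Z_0}\le(1+\zeta m^{-\delta}/k)^{k^2}\le e^k,\qquad \mathbb E\,\zeta^{Z_u}\le1+\sum_{z>t}\zeta^zm^{-\delta z}\le1+\frac1m .$$

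Therefore $\Pr[Z\ge2tk]\le e^{k+2}m^{-2k}$. There are at most $(2m)^k$ sets $G$, so (a) fails with probability $o(1)$.

For (b), the number of such edges is binomial with mean at least $\nu=m^{2-\delta}/(16qk)$. Since $jk^2\le m^{2-4\delta}$, we have $\nu/2>4tjk$. By Chernoff's bound, the number is below $\nu/2$ with probability at most $e^{-\nu/8}$. Here $\nu\ge m^{1+\delta}/(16q)$, and there are at most $2\cdot2^m(q+1)^m$ choices of $S$, $U$ and the labels. So (b) also fails with probability $o(1)$. □

Fix such a graph. We now order the pairs of sites. Let $x$ be the site of left group $u$ in position $\alpha=(p,\beta,\theta)$. Let $y$ be the site of right group $v$ in position $\beta'=(p',I,\theta')$.

1. If the edge $uv$ has its label in $I$, then $\{x,y\}$ is in *class 1*. Its key is $2|p\oplus v|$ if $\beta'=\beta$, and $2|p\oplus v|+1$ otherwise.
2. If the edge $uv$ has label $\alpha$, then $\{x,y\}$ is in *class 2*. Its key is $|p'\oplus u|$.
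3. All remaining pairs of sites are in *class 3*.

Order the pairs by class, then by key, and break the remaining ties arbitrarily. This completes the instance of Section 4.1.

Given witness sets, let $G_\ell$ be the set of groups containing a site that $W_\ell$ meets. The purpose of the order is that an unspoiled edge always transmits a disturbance.

**Proposition 4.6** *Let $w$ be a site of group $v$, on either side. Suppose that $(v,u)$ is an edge that carries the label of $w$ and is spoiled by no $G_\ell$. Then $L_w$ is a rational combination of the $A_{xw}$ with $x$ in group $u$.*

**Proof:** Fix $\theta=\pm1$. We find integers $c_x$, for the sites $x$ of $u$ with $\theta_x=\theta$, such that

$$\sum_x c_x\,\mathbf 1[x\text{ sees }w\text{ in }W_\ell]=1\qquad\text{whenever $W_\ell$ meets $w$.}\tag{4}$$

Multiplying by $a_\ell e_{\ell w}(\theta)$ and summing over these $\ell$ gives $A_w(\theta)=\sum_xc_xA_{xw}$, which suffices.

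Suppose that $W_\ell$ meets $w$. Then $v\in G_\ell$. Hence $W_\ell$ meets no site of $u$, and $u$ has at most $t$ neighbors in $G_\ell$, one of which is $v$.

*Case 1: $w$ is a right site, in position $\beta$.* All sites of $u$ have the same class 1 partners, and $w$ is one of them. Let $V$ be the set of groups in which $W_\ell$ meets such a partner. Then $v\in V$ and $|V|\le t$. By the choice of keys, the site of $u$ in position $(p,\beta,\theta)$ sees $w$ exactly when $v$ is the XOR-nearest point of $V$ to $p$. Give that site the coefficient $c_{v,p}$, and give all other sites coefficient 0. Then (4) follows from Proposition 4.4 and (3).

*Case 2: $w$ is a left site.* All sites of $u$ have the same class 2 partners, at most one in each group, and $w$ is one of them. Let $V$ be the set of groups in which $W_\ell$ meets such a partner. Again $v\in V$ and $|V|\le t$.

Let $J$ be the set of labels in $[t]$ that occur on edges from $u$ to $G_\ell$. The label of the edge to $v$ is not in $[t]$, so $|J|\le t-1$. Consider the site of $u$ in position $(p,I,\theta)$. The set $W_\ell$ meets one of its class 1 partners exactly when $I\cap J\neq\emptyset$. So this site sees $w$ exactly when $I\cap J=\emptyset$ and $v$ is the XOR-nearest point of $V$ to $p$. Give it the coefficient $(-1)^{|I|+1}c_{v,p}$. The sum in (4) now factors. The sum over $p$ is 1 as before, and

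$$\sum_{\emptyset\ne I\subseteq[t]\setminus J}(-1)^{|I|+1}=1 .$$

In both cases the coefficients do not depend on $\ell$. □

### 4.3 The main bound

**Proposition 4.7** *No function $f$ built from $j$ witness sets of size at most $k$ has the correct sign at all points of all groups.*

**Proof:** Suppose $f$ does. Call a group *clean* if it has no exceptional site, so that all of its sites are regular. By Proposition 4.2, each side has at least $m-6j$ clean groups. For a clean group $v$, let $\lambda(v)$ be the least level of its sites, and let $w(v)$ be a site attaining it.

Take a median of $\lambda$ over the clean groups of each side, and number the sides so that the medians satisfy $\tau_1\le\tau_2$. Let $S$ consist of the clean groups on the first side with $\lambda\le\tau_1$. Let $U$ consist of the clean groups on the second side with $\lambda>\tau_2$. By Proposition 4.3, at most $j$ clean groups have $\lambda=\tau_2$. So $S$ and $U$ both have at least $(m-6j)/2-j\ge m/4$ members.

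Prescribe for each $v\in S$ the label of $w(v)$. By Proposition 4.5(a), the sets $G_1,\dots,G_j$ together spoil at most $4tjk$ ordered edges. By Proposition 4.5(b), some edge $(v,u)\in S\times U$ has the prescribed label and is not spoiled. Put $w=w(v)$. Propositions 4.3 and 4.6 give

$$\lambda(v)=\operatorname{ord}(\varepsilon^wL_w)\ \ge\ \min_{x\in u}\operatorname{ord}(\varepsilon^wA_{xw})\ \ge\ \min_{x\in u}\lambda_x=\lambda(u).$$

This contradicts $\lambda(v)\le\tau_1\le\tau_2<\lambda(u)$. □

Given a large $n$, let $m$ be the largest power of two with $4mq\le n$. Then $m\ge n/(\log n)^{O(t)}$. Add spare sites until there are $\lceil n/2\rceil$ sites, and delete one point of a spare site if $n$ is odd. For small real $\varepsilon$, Propositions 4.1 and 4.7 give an $n$-point Euclidean instance with

$$\kappa_j>m^{1-2\delta}/\sqrt j\ \ge\ n^{1-3\delta}/\sqrt j ,$$

provided that $j\le m/16$. After renaming $\delta$ we obtain the main theorem.

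**Theorem 4.8** *For every $\delta>0$ there is a $C$ such that, for all large $n$ and all $1\le j\le n/(\log n)^C$, some set of $n$ red and blue points in Euclidean space has $\kappa_j\ge n^{1-\delta}/\sqrt j$.*

## 5 An exact algorithm for $n-1$ witness sets

Let $V_k\subseteq\mathbb R^X$ be the span of the constant functions and the functions $d(\cdot,W)$ with $1\le|W|\le k$. It has a basis consisting of the constant 1 and at most $n-1$ distance functions. So for $j\ge n-1$, the value $\kappa_j$ is the least $k$ for which $V_k$ contains a separating function.

We express $V_k$ as a linear image of a space of polynomials. For $x\in X$, list the distinct distances from $x$ as $0=r_0<\dots<r_s$, and let $r_{s+1}$ be the diameter of $X$. Let $S_{x,i}$ be the closed ball of radius $r_i$ about $x$, for $0\le i\le s$. There are at most $n^2$ pairs $(x,i)$. For $W\subseteq X$, define a vector $u_W$ indexed by these pairs, and define a linear map $T$, by

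$$u_W(x,i)=\mathbf 1[W\cap S_{x,i}=\emptyset],\qquad (Tu)(x)=\sum_{i=0}^s(r_{i+1}-r_i)\,u(x,i).$$

Then $Tu_W=d(\cdot,W)$ for $W\ne\emptyset$, and $Tu_\emptyset$ is a nonzero constant. Hence $V_k=TU_k$, where $U_k$ is the span of the $u_W$ with $|W|\le k$. Moreover $u_W=\prod_{w\in W}u_{\{w\}}$ coordinatewise. This lets us compute $U_k$ one degree at a time, as in the algorithm of Möller and Buchberger [13].

**Algorithm Basis-Grow**

Input: An instance $(B,R)$ with rational distances.

Output: The value $\kappa_{n-1}$, and witness sets attaining it.

1. Set $\mathcal W=\{\emptyset\}$ and $k=0$.
2. Increase $k$ by 1. For each $W$ that is in $\mathcal W$ at the start of this step, and each $w\in X$, add $W\cup\{w\}$ to $\mathcal W$ if $u_{W\cup\{w\}}$ is not in the span of the vectors of the current members.
3. Test by linear programming whether some combination of the $Tu_W$ with $W\in\mathcal W$ is at least 1 on $B$ and at most $-1$ on $R$. If not, return to step 2.
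4. Output $k$, and at most $n-1$ members of $\mathcal W$ whose distance functions, with the constants, span the same space.

**Proposition 5.1** `Basis-Grow` *is correct and runs in polynomial time.*

**Proof:** We have $U_k=U_{k-1}+\sum_wu_{\{w\}}U_{k-1}$, and multiplication by $u_{\{w\}}$ is linear. By induction, the vectors of $\mathcal W$ form a basis of $U_k$ after step 2. So step 3 tests whether $V_k$ contains a separating function. There are at most $n$ rounds. Since $|\mathcal W|\le n^2$, each round examines at most $n^3$ zero-one vectors and solves one linear program of polynomial size. □

Let $\rho$ be the VC-dimension of the closed balls of $X$. That is, $\rho$ is the largest size of a set $W$ all of whose subsets arise by intersecting $W$ with a ball. The first step below is the linear-algebra proof of the Sauer–Shelah lemma [6, 17].

**Proposition 5.2** *We have $V_\rho=\mathbb R^X$ and $\binom{\rho}{\lfloor\rho/2\rfloor}\le n$.*

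**Proof:** If $|W|>\rho$, then some $Z\subseteq W$ is not the intersection of $W$ with any ball. This means that

$$\prod_{w\in Z}(1-u_{\{w\}})\prod_{w\in W\setminus Z}u_{\{w\}}=0 .$$

Expanding the product shows that $u_W\in U_{|W|-1}$. Hence $U_n=U_\rho$ and $V_n=V_\rho$. Also $V_n=\mathbb R^X$, because $d(\cdot,X\setminus\{x\})$ is a positive multiple of the indicator of $x$.

Next take a set of size $\rho$ all of whose subsets are cut out by balls. Concentric balls are nested, so its subsets of size $\lfloor\rho/2\rfloor$ require distinct centers. □

The lower bound combines Proposition 4.4 with the parity argument of Minsky and Papert [12].

**Proposition 5.3** *For every $j$, $K(n,j)\ge\lfloor\log_2n\rfloor$.*

**Proof:** Let $h=\lfloor\log_2n\rfloor$. Take $\{0,1\}^h$ with the XOR metric, colored by parity. Add $n-2^h$ points at distance $2^h$ from all other points. For a nonempty subset $W$ of the cube and a point $x$ of the cube,

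$$d(x,W)=\sum_{w\in W}\mathbf 1[w\text{ is the nearest point of $W$ to }x]\cdot|x\oplus w| .$$

By Proposition 4.4 this has degree at most $|W|$ in $x$. Added points in a witness set either leave its distance function on the cube unchanged or give a constant. So for $k<h$, every $f\in V_k$ has degree less than $h$ on the cube. Its sums over the even and the odd strings are then equal, and it cannot separate them. □

Since $\binom{\rho}{\lfloor\rho/2\rfloor}=\Theta(2^\rho/\sqrt\rho)$, the three propositions give:

**Theorem 5.4** *For $j\ge n-1$, the value $\kappa_j$ and optimal witness sets can be computed in polynomial time, and*

$$\lfloor\log_2n\rfloor\le K(n,j)\le\log_2n+\tfrac12\log_2\log_2n+O(1).$$

## 6 Applications to Classification

Cannon and Cowen propose the class cover number as a measure of how well two classes are separated, and they show that it is hard to approximate. The number $\kappa_{n-1}$ is a measure of the same kind that treats the colors symmetrically and can be computed exactly. It is informative only for non-Euclidean data, and it does not measure margin or generalization.

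Proposition 5.2 does not involve the colors. It gives a single ADC map, with $n-1$ witness sets of size at most $\rho$, under which the $n$ images are affinely independent. This map can be computed before any labels are seen. It then separates each class from the rest, for any number of classes. For vertices of a planar graph under the shortest-path metric we have $\rho\le4$ by [3], so four witnesses per set suffice.

Dually, a probability distribution on $X$ is determined by its $k$-median costs $\mathbb E\,d(x,W)$ for $|W|\le\rho$. The uniform distributions on the even and the odd strings in Proposition 5.3 show that $\lfloor\log_2n\rfloor$ centers can be necessary. This settles, to first order, the analogue for finite metric spaces of the identification question that Liu and Pagès [8] study in normed spaces.

## 7 Conclusions and Open Problems

In the worst case, multiplying the number of witness sets by a large factor reduces their size by only about the square root of that factor, until there is nearly one set per point. We have located the end of this behavior only within a polylogarithmic factor. Is $K(n,\lfloor n/100\rfloor)$ still polynomial in $n$?

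The instances of Section 4 place each pair of twins at a separate scale, so their ratio of largest to smallest distance is at least exponential. We do not know the trade-off when this ratio is polynomial.

Two smaller gaps remain: the factor $n^\delta$ in Theorem 4.8, and the term $\frac12\log_2\log_2n$ in Theorem 5.4. It is also open at which $j$ the problem passes from the hardness of Corollary 2.2 to polynomial time.
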